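# Uniqueness of the empirical Bayesian regularization parameter at large effective sample size: an elementary proof

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper revisits the claim of Pereira, Antoni and Leclère that their two Bayesian regularization criteria have at most one minimum when the product $MN$ of the numbers of microphones and snapshots is large. Under their Gaussian model, with singular values that are not all equal, one deterministic argument handles both criteria. For a fixed array, almost sure uniqueness for large $N$ then follows from the law of large numbers alone. For arbitrary arrays, moments of order at most four show that uniqueness holds with probability tending to one as $ND\to\infty$, where $D\ge 1/2$ is an effective number of microphones. This covers every regime in which the original probability bound tends to zero. Two examples show that $MN\to\infty$ alone is insufficient and that the original exponential rate cannot hold for uniqueness.

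*Keywords:* Inverse problems, Tikhonov regularization, empirical Bayes, marginal likelihood, unimodality.

## 1. Introduction

Reconstructing a sound source from a few remote measurements is an unstable operation, and the result depends strongly on the regularization parameter. Pereira, Antoni and Leclère [1], building on Ref. [2], select this parameter by minimizing either of two cost functions, $\mathbf J_{\rm Joint}$ and $\mathbf J_{\rm MAP}$. The first is a form of Wahba's generalized maximum likelihood criterion [3]. Their main theoretical result, Proposition 1 of Ref. [1], asserts that both functions asymptotically have at most one minimum, so that a local search cannot be trapped.

Related questions have a long history in statistics. Likelihoods with two variance components may have several modes [4]. Dietrich [5] gives conditions for asymptotic unimodality in spatial models. Sato and Fukahata [6] study consistency and uniqueness of the stationary point when all dimensions grow proportionally. Zwiernik, Uhler and Richards [7] prove concavity of the log-likelihood on a random region which, in large samples, is likely to contain the global maximizer. Tew, Boley and Schmidt [8] prove unimodality of a different, joint posterior on a restricted parameter range. To the author's knowledge, none of these results covers both criteria on the whole half-line for arbitrary spectra.

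The starting principle here is that of Ref. [1], and it is classical [9]: if the curvature is positive at every stationary point, there is at most one such point. Reference [1] estimates the curvature by a Chernoff bound, which is valid only at the true parameter and says nothing about stationary points elsewhere. The key idea of the present paper is to write the curvature as a comparison of two variances, and to confine all stationary points by Chebyshev's sum inequality [10]. The results, under the Gaussian model of Ref. [1] with a non-flat spectrum, are the following.

- A deterministic condition for uniqueness is given for both criteria at once. It settles the case of a fixed array without any tail estimate.
- Uniqueness is proved with probability tending to one whenever the bound of Ref. [1] tends to zero, including with a single snapshot. The only further tool is Kolmogorov's dyadic chaining (see Ref. [11]), which is written out in full.
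- Read with no condition on the spectrum, the original statement is shown to be false.

Section 2 recalls the model. Section 3 states the uniqueness result and compares it with the original. Section 4 gives the counterexamples. The proofs are in the appendices and use no result of Ref. [1].

## 2. The empirical Bayesian criteria: a reminder

### 2.1. Model and cost functions

Let $s_1\ge\dots\ge s_M\ge0$ be the singular values of the whitened transfer matrix. Let $\alpha^2>0$ and $\beta^2>0$ be the true source and noise energies, and put $t_0=\beta^2/\alpha^2$. The projected measurements $y_k$ are independent circular complex Gaussian variables with variances $\alpha^2s_k^2+\beta^2$. Averaging over $N$ independent snapshots gives

$$
\langle|y_k|^2\rangle=\alpha^2(s_k^2+t_0)X_k, \tag{1}
$$

where the $X_k$ are independent and each is the mean of $N$ independent unit exponential variables.

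Writing $t>0$ for the trial parameter $\eta^2$, the cost functions (26) and (28) of Ref. [1] are

$$
J(t)=\sum_{k=1}^M\ln(s_k^2+t)+\kappa M\ln\left(\frac1M\sum_{k=1}^M\frac{\langle|y_k|^2\rangle}{s_k^2+t}\right), \tag{2}
$$

with $\kappa=1$ for $\mathbf J_{\rm Joint}$ and $\kappa=1-2/(MN)$ for $\mathbf J_{\rm MAP}$. If all $s_k$ are equal, the first is constant and the second is increasing. This trivial case is excluded from now on.

The function $J$ will be called *unimodal* if $J''>0$ at every zero of $J'$ in $(0,\infty)$. Then $J'$ can only cross zero upwards, hence at most once. So $J$ has at most one local minimum, and that minimum is global.

### 2.2. Effective number of microphones

A bar denotes the average over $k$. For a non-constant vector $a$, let

$$
D(a)=\frac{\sum_k(a_k-\bar a)^2}{(a_{\max}-a_{\min})^2},\qquad\text{and put}\quad D=D(u),\quad u_k=\frac1{s_k^2+t_0}. \tag{3}
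$$

One has $1/2\le D\le M$, the lower bound coming from the two extreme terms of the sum. If the spectrum has two levels, with multiplicities $r$ and $M-r$, then $D=r(M-r)/M$. The product $ND$ plays the role of an effective sample size.

## 3. Uniqueness of the regularization parameter

### 3.1. Main result

**Proposition 1.** *Assume model (1), with the $s_k$ not all equal, and let $J$ be either cost function.*

*(a) If $M$, the $s_k$, $\alpha^2$ and $\beta^2$ are fixed while snapshots accumulate, then almost surely $J$ is unimodal for all large $N$.*

*(b) There is an absolute constant $C$ such that, for all $M$, $N$, $s_k$, $\alpha^2$ and $\beta^2$,*

$$
\mathbb P(J\text{ is not unimodal})\le C\,(ND)^{-1/4}. \tag{4}
$$

PROOF. See Appendix B.

In particular, the probability tends to zero as $N\to\infty$, uniformly over all arrays. It also tends to zero as $MN\to\infty$ in any manner, provided $D$ grows at least like a positive power of $M$.

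### 3.2. A deterministic condition

Introduce the vectors

$$
w_k=\frac1{s_k^2+t},\qquad v_k=\frac{w_k}{u_k}=1+(t_0-t)w_k,\qquad g_k=\frac{v_k}{\bar v},\qquad d_k=g_k-1. \tag{5}
$$

All four are monotone in $k$. The vector $d$ has zero sum and vanishes at $t=t_0$. Its energy and its correlation with the data are

$$
V(t)=\sum_kd_k^2,\qquad A(t)=\sum_kX_kd_k=\sum_k(X_k-1)d_k .
$$

For positive weights $c_k$, the weighted mean and variance are

$$
\mathrm m_c(a)=\frac{\sum_kc_ka_k}{\sum_kc_k},\qquad \operatorname{var}_c(a)=\frac{\sum_{i<j}c_ic_j(a_i-a_j)^2}{(\sum_kc_k)^2}. \tag{6}
$$

The subscript is dropped for equal weights. Put $R=D/150$ and define:

- $T=\operatorname{var}_X(u)/\operatorname{var}(u)$;
- $\mu$, the smallest average of the $X_k$ over an initial or a final segment of $\{1,\dots,M\}$;
- $Z=\sup\{|A(t)|/V(t):V(t)\ge R\}$, with $Z=0$ if this set is empty.

**Proposition 2.** *Let the $s_k$ be not all equal, and let the $X_k$ in Eq. (1) be arbitrary positive numbers. If*

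$$
\kappa T\ge\frac9{10}\qquad\text{and}\qquad\kappa\mu>Z+\frac{2\bar X}{NR}, \tag{7}
$$

*then $J$ is unimodal.*

PROOF. See Appendix A.

The second condition confines the stationary points to an interval around $t_0$. The first makes the curvature positive at every stationary point of that interval.

### 3.3. Discussion

#### 3.3.1. Comparison of statements

Appendix D of Ref. [1] concludes by letting the bound $\exp(-\Lambda/8)$ tend to zero, where

$$
\Lambda=(1-B_2)^2B_4MN,\qquad B_2=\frac{(\sum u_k)^2}{M\sum u_k^2},\qquad B_4=\frac{(\sum u_k^2)^2}{M\sum u_k^4}.
$$

Its tacit hypothesis is therefore $\Lambda\to\infty$, and its bound for $\mathbf J_{\rm MAP}$ requires the same. Since $(u_{\max}-u_{\min})^4\le\sum u_k^4$,

$$
\Lambda=N\,\frac{\left(\sum(u_k-\bar u)^2\right)^2}{\sum u_k^4}\le ND^2\le(ND)^2. \tag{8}
$$

Thus Proposition 1 applies whenever that hypothesis holds.

Here $B_2$ follows Eq. (39) of Ref. [1]. Equation (D.3) there, read literally, has $u_k^2$ in place of $u_k$. As $|u_i^2-u_j^2|\le2u_{\max}|u_i-u_j|$, that reading gives $\Lambda\le16ND^2$ and the same conclusion.

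#### 3.3.2. Comparison of proofs

The original argument replaces the estimated source energy by the true one. It then applies an exponential Markov inequality, evaluates a chi-square generating function, bounds its logarithm and optimizes a free parameter. The case of $\mathbf J_{\rm MAP}$ is left to analogy. All of this is replaced here by Step 4 of Appendix A and three variance computations, with no approximation. For a fixed array, even those computations are unnecessary.

The general proof is not shorter in total, because it also supplies a step that is missing from Ref. [1]. The chi-square law used there holds only at $t=t_0$, whereas stationary points depend on the data and may lie far from $t_0$. The next section shows that this omission matters.

## 4. Is a large product $MN$ sufficient by itself?

It is not, and one small singular value can be responsible.

**Proposition 3.** *In model (1), take $\alpha^2=\beta^2=1$. Let $n$ of the $s_k^2$ equal $2$, let $s_M=0$, and let the others equal $1$. Let $P_M$ be the probability that both cost functions have at least two local minima in $(0,\infty)$.*

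*(a) If $n=200$ and $N$ is fixed, then $\liminf_{M\to\infty}P_M>0$.*

*(b) If $M=2n+1$ and $N=1$, then $P_M\ge(1+o(1))/(8M)$ as $M\to\infty$.*

PROOF. See Appendix C.

By part (a), some condition on the spectrum is unavoidable. In part (b), $\Lambda$ grows linearly with $M$, so $\exp(-\Lambda/8)$ cannot bound the probability of several minima. Moreover $\sum P_M=\infty$, so along independent experiments several minima occur infinitely often, by the second Borel–Cantelli lemma. For growing arrays, the phrase "with probability one" in Ref. [1] must therefore be understood as "with probability tending to one".

## 5. Conclusion

Under the Gaussian model with a non-flat spectrum, both empirical Bayesian criteria have at most one minimum with probability tending to one as $ND\to\infty$. This establishes the property announced in Ref. [1] throughout the range indicated by its own bound, using only variance identities, monotonicity and low-order moments. The constant and the exponent in Eq. (4) have not been optimized, and the bound is not intended as a numerical guarantee for small arrays.

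## Appendix A. Proof of Proposition 2

The first condition in Eq. (7) implies $0<\kappa\le1$.

*Step 1: stationary points satisfy $V<R$.* Since $\langle|y_k|^2\rangle w_k=\alpha^2X_kv_k$ and $w_k'=-w_k^2$, differentiation of Eq. (2) gives

$$
\frac{J'}M=\bar w-\kappa\,\mathrm m_{Xv}(w),\qquad
\frac{J''}M=2\kappa\operatorname{var}_{Xv}(w)-\operatorname{var}(w)+\kappa\,\mathrm m_{Xv}(w)^2-\bar w^2. \tag{A.1}
$$

At a stationary point, $\kappa\,\mathrm m_{Xv}(v)=\kappa+(t_0-t)\bar w\le\bar v$, that is, $\kappa\sum X_kg_k^2\le\sum X_kg_k$. Substituting $g=1+d$,

$$
\kappa\sum_kX_kd_k^2\le(1-2\kappa)A+(1-\kappa)M\bar X\le|A|+2\bar X/N .
$$

Because $d$ is monotone, each set $\{k:d_k^2>y\}$, $y>0$, is a disjoint union of an initial and a final segment, possibly empty. The sum of the $X_k$ over this set is at least $\mu$ times its size. Integrating in $y$ gives $\sum X_kd_k^2\ge\mu V$. Hence $\kappa\mu V\le|A|+2\bar X/N$, which contradicts Eq. (7) if $V\ge R$.

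*Step 2: $V$ grows away from $t_0$.* Let $t$ lie between $t_0$ and $t'$. Put $g=g(t)$ and $h=g(t')$. The sequences

$$
g_k\propto\frac{s_k^2+t_0}{s_k^2+t},\qquad\frac{h_k}{g_k}\propto\frac{s_k^2+t}{s_k^2+t'}
$$

are monotone in the same direction. Their covariance under any probability weights is therefore nonnegative (Chebyshev's sum inequality). With weights $g_k/M$, this reads $\sum g_kh_k\ge\sum g_k^2$. Consequently

$$
\|d(t')-d(t)\|^2=\|h-g\|^2\le\|h\|^2-\|g\|^2=V(t')-V(t). \tag{A.2}
$$

*Step 3: stationary points satisfy $\rho<1.1$, where $\rho=v_{\max}/v_{\min}$.* Direct calculation gives

$$
w_i-w_j=v_iv_j(u_i-u_j). \tag{A.3}
$$

By Eq. (6), $\operatorname{var}(w)\ge v_{\min}^4\operatorname{var}(u)$. Also $w_M-w_1=v_{\min}v_{\max}(u_M-u_1)$, so $D(w)\ge D/\rho^2$. For $t\ne t_0$, the vector $g$ is a non-constant affine image of $w$, whence $D(g)=D(w)$. As $g_{\max}\ge1$,

$$
V=D(g)\,(g_{\max}-g_{\min})^2\ge D\rho^{-2}(1-1/\rho)^2 .
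$$

At $\rho=1.1$, the right side is $100D/11^4>R$. Since $\rho$ is continuous and $\rho(t_0)=1$, Step 2 gives $V>R$ wherever $\rho\ge1.1$. By Step 1, no such point is stationary.

*Step 4: the curvature is positive.* At a stationary point, $\kappa\,\mathrm m_{Xv}(w)^2=\bar w^2/\kappa\ge\bar w^2$. Equations (6) and (A.3) give

$$
\operatorname{var}_{Xv}(w)\ge\rho^{-2}v_{\min}^4\operatorname{var}_X(u),\qquad\operatorname{var}(w)\le v_{\max}^4\operatorname{var}(u).
$$

By Eq. (A.1),

$$
J''/M\ge(2\kappa T\rho^{-6}-1)\operatorname{var}(w)>0,
$$

because $2\kappa T\ge1.8>1.1^6$. ∎

## Appendix B. Proof of Proposition 1

*Part (a).* By the strong law of large numbers, every $X_k$ tends to $1$ almost surely. Then $\kappa$, $T$, $\mu$ and $\bar X$ tend to $1$. By Cauchy–Schwarz, $Z\le\|X-1\|/\sqrt R\to0$. So Eq. (7) holds for all large $N$.

*Part (b).* By enlarging $C$, one may assume $ND\ge40$, so that $\kappa\ge0.95$. For any real vector $a$, independence and the moments of the exponential law give

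$$
\mathbb E\Big(\sum a_k(X_k-1)\Big)^2=\frac{\|a\|^2}N,\qquad
\mathbb E\Big(\sum a_k(X_k-1)\Big)^4=\frac{3\|a\|^4}{N^2}+\frac{6\sum a_k^4}{N^3}\le\frac{9\|a\|^4}{N^2}. \tag{B.1}
$$

*Estimate of $T$.* Put $x_k=(u_k-\bar u)/\sqrt{\operatorname{var}(u)}$. Then $\bar x=0$, $\overline{x^2}=1$ and $x_k^2\le M/D$. The averages $\bar X$, $\overline{Xx}$ and $\overline{Xx^2}$ have means $1,0,1$ and variances at most $1/(ND)$. Except with probability $O(1/(ND))$, all three lie within $0.02$ of their means. In that case

$$
T=\overline{Xx^2}/\bar X-\big(\overline{Xx}/\bar X\big)^2\ge0.96,
$$

and the first condition in Eq. (7) holds.

*Estimate of $\mu$.* A sum of $n$ independent unit exponential variables has density at most $y^{n-1}/(n-1)!$. Their mean is therefore at most $\epsilon$ with probability at most $(n\epsilon)^n/n!\le(3\epsilon)^n$. For $\epsilon\le1/6$, summing over segments gives

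$$
\mathbb P(\mu\le\epsilon)\le2\sum_{m\ge1}(3\epsilon)^{mN}\le12\epsilon. \tag{B.2}
$$

The final bound is trivial for larger $\epsilon$.

*Estimate of $Z$.* Fix one side of $t_0$. By Eq. (A.2), $A(t)=f(V(t))$ there, where $f$ is continuous on the interval of values of $V$ and $f(0)=0$. By Eqs. (A.2) and (B.1),

$$
\mathbb E|f(y)-f(y')|^4\le9(y-y')^2/N^2 .
$$

For $y<L$, let $y_j$ be $y$ rounded down to a multiple of $2^{-j}L$. Then $f(y)=\sum_{j\ge1}\big(f(y_j)-f(y_{j-1})\big)$. The $j$-th term is either zero or the increment of $f$ over one of at most $2^j$ fixed intervals of length $2^{-j}L$. Bounding the largest fourth power by the sum of the fourth powers,

$$
\mathbb E\sup_{y<L}|f(y)|\le\sum_{j\ge1}\left(2^j\,\frac{9L^2}{4^jN^2}\right)^{1/4}\le10\sqrt{L/N}.
$$

Summing over the ranges $2^nR\le V<2^{n+1}R$ and over both sides of $t_0$,

$$
\mathbb EZ\le2\sum_{n\ge0}\frac{10\sqrt{2^{n+1}R/N}}{2^nR}\le\frac{100}{\sqrt{NR}}. \tag{B.3}
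$$

Finally, take $\epsilon=(ND)^{-1/4}$. The second condition in Eq. (7) can fail only if $\mu\le\epsilon$ or $Z+2\bar X/(NR)\ge0.95\,\epsilon$. By Eq. (B.3), the latter variable has mean $O(\epsilon^2)$. Equation (B.2) and Markov's inequality show that both events have probability $O(\epsilon)$. All constants are absolute, so Proposition 2 yields Eq. (4). ∎

## Appendix C. Proof of Proposition 3

Since $s_M$ is the only zero singular value and $X_M>0$, one has $tJ'(t)\to1-\kappa M<0$ as $t\to0$, for $M\ge4$. Two local minima therefore exist as soon as $J'$ takes the signs $+,-,+$ at three increasing points.

*Part (a).* Put $\delta=(1-\kappa)M\in\{0,2/N\}$. Equation (A.1) can be written

$$
(1+t)J'(t)=\delta+\sum_k\big((1+t)w_k-1\big)\left(1-\frac{\kappa X_kv_k}{\overline{Xv}}\right).
$$

The terms with $s_k^2=1$ vanish. Let $Y$ be the average of $X_1,\dots,X_{200}$. For fixed $t$, as $M\to\infty$, one has $\kappa\to1$ and $\overline{Xv}\to2/(1+t)$ in probability. Hence $(1+t)J'(t)-F(t)\to0$ in probability, where

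$$
F(t)=\delta+\frac1t\left(1-\frac{(1+t)X_M}{2t}\right)-\frac{200}{2+t}\left(1-\frac{3(1+t)Y}{2(2+t)}\right).
$$

At $(X_M,Y)=(0,1)$, this equals $\delta+1/t-100(1-t)/(2+t)^2$. For both values of $\delta$,

$$
F(1/100)\ge75,\qquad F(1/2)\le-4,\qquad F(1)\ge1 .
$$

On a fixed neighbourhood of $(0,1)$, these three values keep their signs and have modulus at least $1/2$. The pair $(X_M,Y)$ falls in that neighbourhood with a positive probability independent of $M$, which proves (a).

*Part (b).* Condition on $X_M\le1/(8M)$. This event has probability $(1+o(1))/(8M)$ and is independent of the other $X_k$.

With conditional probability tending to one, $\sum_{k<M}X_k\ge M/2$. At $t=1/(2M)$ one has $\bar w>2$, and $w_k\le1\le v_k$ for $k<M$. Therefore

$$
\mathrm m_{Xv}(w)\le1+\frac{X_Mt^{-2}}{\sum_{k<M}X_k}\le2,
$$

so that $J'(1/(2M))>0$ for both criteria.

For fixed $t$, the law of large numbers and Eq. (5) show that $J'(t)/M$ differs from

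$$
\bar w-\mathrm m_v(w)=(t-1)\operatorname{var}(w)/\bar v
$$

by a term tending to zero in conditional probability. The ratio $\operatorname{var}(w)/\bar v$ has a positive limit. Thus $J'(1/2)<0<J'(2)$ with conditional probability tending to one, which proves (b). ∎
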